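# SHARP STEPSIZE AND RELAXATION BOUNDS FOR A RELAXED INERTIAL METHOD ON CONCAVE–CONVEX EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the parameter conditions in the relaxed inertial extragradient method of Hieu, Duong and Thai can be enlarged. We consider pseudomonotone bifunctions that are concave in the first variable, convex in the second, and satisfy a four-point Lipschitz condition with constant $L$. The stepsize $\lambda$ is constant and the starting points satisfy a feasibility condition. If $f(x,y)+f(y,x)\ge-\sigma\|x-y\|^2$, the method converges weakly for all sufficiently small relaxation parameters when $\lambda\sigma<1$, and this bound is sharp. In particular, every stepsize is allowed for convex–concave saddle point problems in this class. For $\lambda\sigma\le1/2$ and inertia $\theta$, the largest safe relaxation parameter has exact order $(1-\theta)^2/(1+\lambda L)^2$. The matching counterexample includes a periodic orbit in a bilinear game on a polytope, for parameters at which all finite-dimensional unconstrained bilinear games converge. Without inertia, a relaxation parameter $\alpha\in(0,1]$ works for all constrained bilinear games if and only if $\alpha(1+\lambda^2L^2)<2$.

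**Keywords.** Equilibrium problem; Extragradient method; Inertia; Relaxation; Gap function; Periodic orbit.

## 1. INTRODUCTION

The equilibrium problem [1] is a common framework for variational inequalities, saddle point problems and Nash games. A standard way to solve it is the extragradient method, which originates with Korpelevich [2] and was extended to bifunctions in [3, 4]. Its stepsize is bounded in terms of the Lipschitz-type constants $c_1,c_2$ of the bifunction.

Hieu, Duong and Thai [5] combined this method with an inertial step [6] and a relaxation step. They proved weak convergence for stepsizes below $\min\{1/(2c_1),1/(2c_2)\}$, relaxation parameters below a bound between $1/2$ and $3/4$, and nondecreasing inertial parameters below a bound smaller than $1/2$. When $c_1=c_2=L/2$, their stepsize condition is $\lambda L<1$. Other work shows that a small relaxation parameter permits inertia close to one [7, 8, 9], and the tightness of such trade-offs is examined on rotations in [10]. For the two-evaluation method in [8], however, the stepsize is still governed by $1/L$.

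Much longer steps have been studied for bilinear games. Zhang and Yu [11] found the exact convergence region of the extragradient method with two stepsizes on *unconstrained* bilinear games, and they named the constrained case as a direction for further work. Adding momentum accelerates the method on unconstrained games [12, 13]. These analyses are spectral and do not cover projections. The closest constrained result we know is that of Fasoulakis et al. [14]. It concerns a multiplicative-weights method with a long first step and a short second step, on matrix games with a unique equilibrium.

In this paper, we show that the algorithm of [5], without modification, converges far beyond $\lambda L=1$ under constraints, and we construct examples that show where this ends. We assume concavity in the first variable, a four-point Lipschitz condition, a constant stepsize and admissible starting points, as specified in Sections 2 and 3. Let $\sigma\ge0$ satisfy $f(x,y)+f(y,x)\ge-\sigma\|x-y\|^2$. Our results are the following.

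1. The method converges weakly if $\lambda\sigma<1$, the inertial parameters lie in $[0,\theta]$ with $\theta<1$, and the relaxation parameters are bounded away from zero and do not exceed
$$\frac{(1-\lambda\sigma)(1-\theta)^2}{8(1+\lambda L)^2}$$
(Theorem 3.1). No choice of these parameters works for the whole class when $\lambda\sigma\ge1$ (Example 5.1). Concavity cannot be dropped (Example 5.2).
2. For constrained bilinear games without inertia, the exact condition on $\alpha\in(0,1]$ is $\alpha(1+\lambda^2L^2)<2$ (Theorem 4.1). Thus constraints cost nothing in this case.
3. With inertia, constraints do have a cost. Up to an absolute factor, $(1-\theta)^2/(1+\lambda L)^2$ is an upper limit for $\alpha$ on constrained bilinear games (Theorem 5.1). On unconstrained ones, the limit has order $\min\{(1-\theta)^2,(\lambda L)^{-2}\}$ (Lemma 5.1).

The convergence proofs use the regularized gap function [15, 16]. Adding it to the squared distance is a known device for continuous-time projection dynamics [17]. It is available here because both proximal steps are taken over the feasible set, and a small relaxation parameter keeps even the extrapolated points feasible.

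The paper is arranged as follows. Section 2 contains the assumptions and two lemmas. Section 3 treats the inertial method, and Section 4 gives the exact result without inertia. The counterexamples are in Section 5.

## 2. PRELIMINARIES

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$. The equilibrium problem asks for $p\in C$ with
$$f(p,y)\ge0,\quad\forall y\in C.\tag{EP}$$
Its solution set is denoted by $EP(f,C)$. We use the following conditions.

**(C1)** $f(x,x)=0$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(C2)** For some $L>0$ and all $x,y,u,v\in C$,
$$|f(x,u)-f(x,v)-f(y,u)+f(y,v)|\le L\|x-y\|\|u-v\|.$$

**(C3)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

**(C4)** $f(\cdot,y)$ is concave for each $y\in C$.

**(C5)** $EP(f,C)\neq\emptyset$.

Condition (C2) implies the Lipschitz-type condition of [5] on $C$, with $c_1=c_2=L/2$. Let $\sigma$ be the least nonnegative number such that
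$$f(x,y)+f(y,x)\ge-\sigma\|x-y\|^2,\quad\forall x,y\in C.\tag{2.1}$$
By (C2), $\sigma\le L$.

**Remark 2.1.** Conditions (C1)–(C4) hold in the following cases.

(a) $f((u,v),(u',v'))=\Phi(u',v)-\Phi(u,v')$ on a product set, where $\Phi$ is convex and lower semicontinuous in $u$, and concave and upper semicontinuous in $v$. Here $\Phi$ is the sum of a separable function and a smooth function whose mixed second derivative is bounded by $L$. In this case $\sigma=0$.

(b) $f(x,y)=\langle Mx,y-x\rangle+g(y)-g(x)$, where $M$ is bounded, linear and monotone, and $g:C\to\mathbb R$ is convex and lower semicontinuous. Here one may take $L=\|M\|$, and $\sigma\le\|M+M^*\|/2$. Example 5.1 of [5] has this form.

When $M=K$ with $K^*=-K$, we call (b) a *bilinear game*. Then
$$f(x,y)=\langle Kx,y\rangle+g(y)-g(x),\qquad\sigma=0.\tag{2.2}$$
This includes matrix games and the saddle point form of linear programs.

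For a convex lower semicontinuous $g:C\to\mathbb R$, write
$$\operatorname{prox}_g(x)=\arg\min\{g(u)+\tfrac12\|u-x\|^2:u\in C\}.$$

**Lemma 2.1.** [18] *If $y=\operatorname{prox}_g(x)$, then $g(u)-g(y)\ge\langle x-y,u-y\rangle$ for all $u\in C$.*

The next lemma is a form of Opial's argument.

**Lemma 2.2.** *Assume* (C1)–(C5). *Let $\{w_n\}\subset C$ be bounded, let $y_n=\operatorname{prox}_{\lambda f(w_n,\cdot)}(w_n)$, and suppose that $\|w_n-y_n\|\to0$. Suppose also that there are numbers $c_n$ such that $c_n+\|w_n-p\|^2$ converges for every $p\in EP(f,C)$. Then $\{w_n\}$ converges weakly to a solution.*

*Proof.* By (C2),
$$f(x,u)\le f(\bar x,u)-f(\bar x,x)+L\|x-\bar x\|\|u-x\|.$$
Letting $x\to\bar x$ and using (C3), we see that $f(\cdot,u)$ is upper semicontinuous. Being concave, it is weakly upper semicontinuous. Lemma 2.1 and (C2) give
$$\lambda f(y_n,u)\ge-(1+\lambda L)\|w_n-y_n\|\|u-y_n\|,\quad\forall u\in C.$$
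Hence every weak cluster point of $\{w_n\}$ is a solution. If $p,p'$ are two such points, then $\|w_n-p\|^2-\|w_n-p'\|^2$ converges, and so does $\langle w_n,p-p'\rangle$. This forces $p=p'$. □

## 3. RELAXED INERTIAL EXTRAGRADIENT METHOD WITH LONG STEPS

The following is Algorithm 1 of [5] with a constant stepsize. We omit its stopping test $y_n=w_n$, which holds only when $w_n$ is a solution.

**Algorithm 1.** [Relaxed Inertial Extragradient Method]

**Initialization:** Take $x_0,x_1\in H$, $\lambda>0$, and sequences $\{\alpha_n\}$, $\{\theta_n\}$.

**Iterative steps:** For $n\ge1$:

**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=\operatorname{prox}_{\lambda f(w_n,\cdot)}(w_n)$.

**Step 2.** Set $z_n=\operatorname{prox}_{\lambda f(y_n,\cdot)}(w_n)$ and $x_{n+1}=(1-\alpha_n)w_n+\alpha_nz_n$.

We impose the following conditions.

**(D1)** $0\le\theta_n\le\theta<1$.

**(D2)** The starting points are *admissible*: $x_1\in C$ and $x_1+r(x_1-x_0)\in C$, where $r=(1+\theta)/(1-\theta)$.

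**(D3)** $\lambda\sigma<1$ and $\displaystyle 0<\alpha_*\le\alpha_n\le\frac{(1-\lambda\sigma)(1-\theta)^2}{8(1+\lambda L)^2}$.

**Remark 3.1.** Any choice $x_0=x_1\in C$ is admissible, and $\{\theta_n\}$ need not be monotone. The gain over [5] in the stepsize occurs when $\sigma<L$. For $\lambda L<1$, the theorem of [5] allows larger relaxation parameters and needs neither (C4) nor (D2).

Throughout the paper, put
$$F=\lambda f,\qquad\tau=\lambda L,\qquad\delta=1-\lambda\sigma,$$
$$a_n=w_n-y_n,\qquad d_n=z_n-y_n,\qquad e_n=z_n-w_n=d_n-a_n,\qquad v_n=x_n-x_{n-1}.$$
Following Attouch and Cabot [7], we use the tail sums
$$t_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots.$$
They satisfy $t_n=\theta_n(1+t_{n+1})$ and $0\le t_n\le\theta/(1-\theta)\le r$. Define
$$\eta_n=(1+t_{n+1})\alpha_n,\qquad q_n=x_n+rv_n,\qquad m_n=x_n+t_nv_n,$$
$$\rho_n=t_n\|v_n\|,\qquad\omega_n=\rho_n+\eta_n\|e_n\|.$$
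Note that $\alpha_n\le\eta_n\le\alpha_n/(1-\theta)$. For a function $\varphi$ on $C$, let
$$A_n\varphi=(1-t_n/r)\,\varphi(x_n)+(t_n/r)\,\varphi(q_n).$$
The point $m_n$ is the same weighted average of $x_n$ and $q_n$.

**Lemma 3.1.** *Assume* (C3), (D1), (D2) *and $0<\alpha_n\le(1-\theta)^2/8$. Then, for all $n\ge1$:*

(i) *$x_n,q_n,w_n,m_n\in C$, so the algorithm is well defined;*

(ii) *$A_{n+1}\varphi\le A_n\varphi+\eta_n(\varphi(z_n)-\varphi(w_n))$ for every convex $\varphi:C\to\mathbb R$;*

(iii) *$m_{n+1}=m_n+\eta_ne_n$, $\ \rho_{n+1}\le\theta\omega_n$, $\ \|m_n-w_n\|\le\rho_n$, and*
$$\|m_{n+1}-w_n\|\le A_{n+1}\|\cdot-w_n\|\le\omega_n.$$

*Proof.* (i) Suppose that $x_n,q_n\in C$, which is true for $n=1$. Then $w_n,m_n\in[x_n,q_n]\subset C$. For $0\le s\le1+r$,
$$x_n+sv_{n+1}=x_n+\frac{s(1-\alpha_n)\theta_n}{r}(q_n-x_n)+s\alpha_n(z_n-x_n).\tag{3.1}$$
The two coefficients are nonnegative, and their sum is at most
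$$\frac{2\theta}{1+\theta}+\frac{2\alpha_n}{1-\theta}\le1.$$
Thus (3.1) is a convex combination of $x_n,q_n,z_n$. The values $s=1$ and $s=1+r$ give $x_{n+1},q_{n+1}\in C$.

(ii) Put $X=\varphi(x_n)$ and $Y=(\varphi(q_n)-X)/r$. Then $A_n\varphi=X+t_nY$ and $\varphi(w_n)\le X+\theta_nY$. By (3.1) and convexity,
$$\varphi(x_n+sv_{n+1})\le X+s\big[\theta_nY+\alpha_n(\varphi(z_n)-X-\theta_nY)\big]\le X+s\big[\theta_nY+\alpha_n(\varphi(z_n)-\varphi(w_n))\big].$$
Average the cases $s=1$ and $s=1+r$ with the weights of $A_{n+1}$. The mean value of $s$ is $1+t_{n+1}$, and (ii) follows.

(iii) Since $v_{n+1}=\theta_nv_n+\alpha_ne_n$, we have
$$(1+t_{n+1})v_{n+1}=t_nv_n+\eta_ne_n.$$
This gives the formula for $m_{n+1}$. It also gives $\rho_{n+1}\le\theta\omega_n$, because $t_{n+1}/(1+t_{n+1})\le\theta$. Next, $\|m_n-w_n\|=(t_n-\theta_n)\|v_n\|\le\rho_n$. Finally,
$$A_{n+1}\|\cdot-w_n\|\le\alpha_n\|e_n\|+t_{n+1}\|v_{n+1}\|\le\eta_n\|e_n\|+t_{n+1}\theta_n\|v_n\|\le\omega_n,$$
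and the remaining inequality follows from convexity of the norm. □

We now introduce an averaged regularized gap function:
$$\Psi_n(u)=-A_nF(\cdot,u)-\tfrac12\|u-m_n\|^2,\qquad U_n=\max_{u\in C}\Psi_n(u).$$
The function $\Psi_n$ is upper semicontinuous and $1$-strongly concave, so it has a unique maximizer $u_n$. By (C4),
$$U_n\ge\Psi_n(m_n)\ge-F(m_n,m_n)=0.$$

**Lemma 3.2.** *Under* (C1)–(C5) *and* (D1)–(D3), *we have $\|u_{n+1}-y_n\|\le(1+\tau)\omega_n$.*

*Proof.* The point $y_n$ maximizes the $1$-strongly concave function $\Theta(u)=-F(w_n,u)-\frac12\|u-w_n\|^2$ over $C$. Adding the quadratic growth inequalities of $\Theta$ and $\Psi_{n+1}$, we get
$$\|u_{n+1}-y_n\|^2\le(\Psi_{n+1}-\Theta)(u_{n+1})-(\Psi_{n+1}-\Theta)(y_n).$$
By (C2) and Lemma 3.1(iii), $\Psi_{n+1}-\Theta$ is Lipschitz with constant
$$\tau A_{n+1}\|\cdot-w_n\|+\|m_{n+1}-w_n\|\le(1+\tau)\omega_n.$$
This proves the lemma. □

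For $p\in EP(f,C)$, set
$$W_n(p)=U_n+\frac\delta2\|m_n-p\|^2+(1+\tau)^2\rho_n^2\ge0.$$

**Lemma 3.3.** *Under the assumptions of Lemma 3.2,*
$$W_{n+1}(p)\le W_n(p)-\frac{\delta\eta_n}{2}\big(\|a_n\|^2+\|d_n\|^2\big).$$

*Proof.* We omit the index $n$ where no confusion is possible. Apply Lemma 2.1 to $y$ with test point $w\in C$, and to $z$ with test points $y$ and $p$. Since $F(y,p)\le0$, we obtain
$$F(w,y)\le-\|a\|^2,\qquad F(y,z)\le-\langle e,d\rangle,\qquad\langle w-p,e\rangle\le-\|e\|^2-F(y,z).\tag{3.2}$$

Let $u=u_{n+1}$ and $\bar m=(m_n+m_{n+1})/2$, so that $\|\bar m-w\|\le\omega$. We use Lemma 3.1(ii) with $\varphi=-F(\cdot,u)$, followed by (C2) and Lemma 3.2:
$$\begin{aligned}
U_{n+1}-U_n&\le\Psi_{n+1}(u)-\Psi_n(u)\\
&\le\eta\big[F(w,u)-F(z,u)+\langle u-\bar m,e\rangle\big]\\
&\le\eta\big[F(w,y)-F(z,y)+\langle y-\bar m,e\rangle+(1+\tau)^2\omega\|e\|\big].
\end{aligned}$$
Also, $\frac12\|m_{n+1}-p\|^2-\frac12\|m_n-p\|^2=\eta\langle\bar m-p,e\rangle$, and
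$$\langle y-\bar m,e\rangle+\delta\langle\bar m-p,e\rangle=-\langle a,e\rangle+\delta\langle w-p,e\rangle+(1-\delta)\langle w-\bar m,e\rangle.$$
With $\varepsilon=\eta\|e\|$, these relations give
$$W_{n+1}(p)-W_n(p)\le\eta B+(1+\tau)^2\big(2\varepsilon\omega+\rho_{n+1}^2-\rho_n^2\big),\tag{3.3}$$
where
$$B=F(w,y)-F(z,y)-\langle a,e\rangle+\delta\langle w-p,e\rangle.$$

By (2.1), $-F(z,y)\le F(y,z)+(1-\delta)\|d\|^2$. Combining this with (3.2) and $d=a+e$, we find
$$\begin{aligned}
B&\le-\langle a,d\rangle-\delta\|e\|^2+(1-\delta)\big(F(y,z)+\|d\|^2\big)\\
&\le-\delta\big(\langle a,d\rangle+\|e\|^2\big)=-\frac\delta2\big(\|a\|^2+\|d\|^2+\|e\|^2\big).
\end{aligned}\tag{3.4}$$

For the other term of (3.3), we have $\rho_n=\omega-\varepsilon$ and $\rho_{n+1}^2\le\theta\omega^2$. Therefore
$$2\varepsilon\omega+\rho_{n+1}^2-\rho_n^2\le4\varepsilon\omega-(1-\theta)\omega^2\le\frac{4\varepsilon^2}{1-\theta}\le\frac{4\alpha_n}{(1-\theta)^2}\,\eta\|e\|^2.$$
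By (D3), that term is at most $\frac\delta2\eta\|e\|^2$. Together with (3.4), this completes the proof. □

We arrive at the first main result.

**Theorem 3.1.** *Under* (C1)–(C5) *and* (D1)–(D3), *we have $\sum_n\|y_n-w_n\|^2<\infty$, and the sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ of Algorithm 1 converge weakly to one solution of* (EP). *In particular, if $\sigma=0$, every stepsize $\lambda>0$ is allowed.*

*Proof.* By Lemma 3.3, $W_n(p)$ converges for each solution $p$, the sequence $\{m_n\}$ is bounded, and $\sum_n(\|a_n\|^2+\|d_n\|^2)<\infty$. Hence $e_n\to0$. Since $\|v_{n+1}\|\le\theta\|v_n\|+\|e_n\|$, we also have $v_n\to0$. Thus the distances between $x_n,w_n,y_n,m_n$ tend to zero. Lemma 2.2 applies with $c_n=2U_n/\delta$. □

## 4. THE EXACT RANGE FOR BILINEAR GAMES WITHOUT INERTIA

In this section $f$ has the form (2.2), $\theta_n=0$, $\alpha_n=\alpha\in(0,1]$ and $x_1\in C$. Then $w_n=x_n\in C$. Put
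$$\beta=1-\alpha,\qquad\gamma=2-3\alpha+2\alpha^2>0,\qquad\mu=\tau\sqrt{\alpha/(2-\alpha)}.$$
Note that $\mu<1$ if and only if $\alpha(1+\tau^2)<2$. For $p\in EP(f,C)$, define
$$V_n(p)=\frac\alpha2\|x_n-p\|^2+\beta G_n,\qquad G_n=-F(x_n,y_n)-\tfrac12\|a_n\|^2.$$
By Lemma 2.1, $G_n\ge0$.

**Lemma 4.1.** *If $\|K\|\le L$ and $\mu<1$, then*
$$V_{n+1}(p)\le V_n(p)-\frac{1-\mu}{2}\,\alpha^2(2-\alpha)\|a_n\|^2.$$

*Proof.* Omit the index $n$, mark the index $n+1$ by $+$, and put $b=y^+-y$. Then $x^+-y=\beta a+\alpha d$ and $a^+=\beta a+\alpha d-b$. By concavity of $F(\cdot,y^+)$,
$$\begin{aligned}
V^+-V\le{}&\alpha^2\langle e,x-p\rangle+\tfrac{\alpha^3}{2}\|e\|^2+\tfrac\beta2\big(\|a\|^2-\|\beta a+\alpha d-b\|^2\big)\\
&+\beta F(x,y)-\beta^2F(x,y^+)-\alpha\beta F(z,y^+).
\end{aligned}\tag{4.1}$$
Apply Lemma 2.1 to $z$ with test points $p$ and $y^+$, and to $y$ with test points $x^+$ and $y^+$. Using $F(y,p)\le0$ and $F(x,x^+)\le\alpha F(x,z)$, we obtain
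$$\begin{aligned}
0&\le-F(y,z)-\langle e,z-p\rangle,\\
0&\le F(y,y^+)-F(y,z)+\langle e,b-d\rangle,\\
0&\le\alpha F(x,z)-F(x,y)-\langle a,\beta a+\alpha d\rangle,\\
0&\le F(x,y^+)-F(x,y)-\langle a,b\rangle.
\end{aligned}$$
Add these inequalities to (4.1) with weights $\alpha^2$, $\alpha\beta$, $\alpha$ and $\beta^2$, respectively. The result is $V^+-V\le R+N$, where $R$ collects the values of $F$:
$$\begin{aligned}
R&=\alpha^2\big[F(x,z)-F(x,y)-F(y,z)\big]+\alpha\beta\big[F(y,y^+)-F(y,z)-F(z,y^+)\big]\\
&=\alpha\lambda\langle K(\alpha a+\beta b),d\rangle.
\end{aligned}$$
After substituting $e=d-a$, the remaining terms satisfy
$$\begin{aligned}
-2N={}&\alpha^2(3-2\alpha)\|a\|^2+\alpha(2+\alpha-2\alpha^2)\|d\|^2+\beta\|b\|^2\\
&-4\alpha^2\beta\langle a,d\rangle-4\alpha\beta\langle d,b\rangle+2\alpha\beta\langle a,b\rangle.
\end{aligned}$$
Put $\xi=b+\alpha a-2\alpha d$ and $Q=\alpha^2(2-\alpha)\|a\|^2+\beta\|\xi\|^2$. Completing the square in $b$ gives
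$$-2N=Q+\alpha\gamma\|d\|^2.$$

Since $\alpha a+\beta b=\alpha^2a+\beta\xi+2\alpha\beta d$ and $\langle Kd,d\rangle=0$, we have $R=\alpha\lambda\langle K(\alpha^2a+\beta\xi),d\rangle$. By the Cauchy–Schwarz inequality,
$$\|\alpha^2a+\beta\xi\|^2\le\Big(\frac{\alpha^2}{2-\alpha}+\beta\Big)Q=\frac{\gamma Q}{2-\alpha}.$$
Hence
$$2R\le2\mu\sqrt Q\,\sqrt{\alpha\gamma}\,\|d\|\le\mu\big(Q+\alpha\gamma\|d\|^2\big).$$
It follows that $V^+-V\le-\frac{1-\mu}2(Q+\alpha\gamma\|d\|^2)$, which implies the claim. □

**Theorem 4.1.** *Let $\lambda,L>0$ and $\alpha\in(0,1]$. Algorithm 1 with $\theta_n=0$ and $\alpha_n=\alpha$ converges weakly to a solution, for every solvable bilinear game* (2.2) *with $\|K\|\le L$ and every $x_1\in C$, if and only if*
$$\alpha(1+\lambda^2L^2)<2.$$

*Proof.* Suppose that the inequality holds. By Lemma 4.1, $\{x_n\}$ is bounded, $a_n\to0$, and $V_n(p)$ converges for each solution $p$. Lemma 2.2 gives weak convergence.

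The converse is the unconstrained calculation of [11]. Take $C=H=\mathbb C$, $g=0$ and $Kx=iLx$. The only solution is $0$, and $x_{n+1}=\zeta x_n$ with $\zeta=1-\alpha(\tau^2+i\tau)$. Since
$$|\zeta|^2=1-\alpha\tau^2\big(2-\alpha(1+\tau^2)\big),$$
we have $|\zeta|\ge1$ when the inequality fails. □

**Remark 4.1.** For $\alpha=1$, this is the classical bound $\lambda L<1$. For $\alpha=1/2$, which is nearly the value used in the experiments of [5], the exact bound is $\lambda L<\sqrt3$.

## 5. LOWER BOUNDS AND COUNTEREXAMPLES

We first show that the stepsize condition of Theorem 3.1 cannot be improved.

**Example 5.1.** Let $C=H=\mathbb R$, $f(x,y)=\sigma x(y-x)$ and $\lambda\sigma\ge1$. Conditions (C1)–(C5) hold, and $0$ is the only solution. We have
$$z_n=(1-\lambda\sigma+\lambda^2\sigma^2)w_n,$$
so $z_n\ge w_n$ whenever $w_n\ge0$. If $x_0=x_1=1$, induction shows that $\{x_n\}$ is nondecreasing for all choices of $\alpha_n>0$ and $\theta_n\ge0$. Thus it does not converge to the solution.

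We next turn to the relaxation parameter. Until Example 5.2, the parameters are constant: $\alpha_n=\alpha\in(0,1]$ and $\theta_n=\theta\in[0,1)$. We regard $\mathbb C^k$ as a real Hilbert space.

For $C=H=\mathbb C$, $g=0$ and $\lambda Kx=i\nu x$ with $0<\nu\le\tau$, the algorithm becomes $x_{n+1}=\zeta w_n$. Its characteristic equation is
$$t^2=\zeta\big((1+\theta)t-\theta\big),\qquad\zeta=1-\alpha(\nu^2+i\nu).\tag{5.1}$$
If $|t|=1$, the first equality in (5.1) is equivalent to
$$1-\zeta=\frac{(1-t)(1-\theta\bar t)}{1+\theta-\theta\bar t}.\tag{5.2}$$

**Lemma 5.1.** (i) *If $\alpha>3(1-\theta)^2$ or $\alpha\tau^2\ge4$, then* (5.1) *has a root with $|t|>1$ for some $\nu\in(0,\tau]$.*

(ii) *If $\alpha\le\frac18\min\{(1-\theta)^2,\tau^{-2}\}$, both roots satisfy $|t|<1$ for all $\nu\in(0,\tau]$. Consequently, Algorithm 1 converges to a solution whenever $C=H$ is finite-dimensional, $g=0$ and $\|K\|\le L$.*

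*Proof.* Put $A=1-\theta+2\theta^2\in[7/8,2]$. As $\nu\to0$, one root tends to $\theta$ and the other has the form $e^\ell$ with $\ell\to0$. From (5.1),
$$(1-\theta)\ell+\tfrac12\theta(1+\theta)\ell^2+O(|\ell|^3)=\log\zeta=-i\alpha\nu-\alpha\nu^2+\tfrac12\alpha^2\nu^2+O(\nu^3).$$
Therefore
$$(1-\theta)\operatorname{Re}\ell=\alpha\nu^2\Big(\frac{\alpha A}{2(1-\theta)^2}-1\Big)+O(\nu^3).\tag{5.3}$$

(i) If $\alpha>3(1-\theta)^2$, then (5.3) is positive for small $\nu$. If $\alpha\tau^2\ge4$, take $\nu=\tau$. The sum of the roots then has modulus $(1+\theta)|\zeta|\ge3$.

(ii) By (5.3), both roots lie in the open unit disc for small $\nu$. By continuity, it suffices to exclude a root $t=e^{i\psi}$. Such a root is different from $1$, so $h=|1-t|^2>0$. Put $\Delta=1+\theta(1+\theta)h$. The real and imaginary parts of (5.2) read
$$\alpha\nu^2=\frac{h(A+\theta h)}{2\Delta},\qquad\alpha\nu=-\frac{(1-\theta+\theta h)\sin\psi}{\Delta}.$$
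Since $2(A+\theta h)\ge\Delta$, we get $h\le4\alpha\tau^2\le1$. Using $\sin^2\psi=h(1-h/4)$, we obtain
$$\alpha=\frac{(\alpha\nu)^2}{\alpha\nu^2}=\frac{2(1-h/4)(1-\theta+\theta h)^2}{\Delta(A+\theta h)}\ge\frac{(1-\theta)^2}{6},$$
a contradiction.

For the last assertion, split $H$ into $\ker K$ and invariant planes of the above form. On $\ker K$ we have $v_{n+1}=\theta v_n$, so that component also converges. □

Linear examples thus leave a large gap above the bound in (D3). For $\theta=1-1/\tau$ and large $\tau$, they allow $\alpha$ of order $\tau^{-2}$, whereas (D3) requires order $\tau^{-4}$. We show that (D3) has the correct order.

The construction uses projections onto polytopes generated by roots of unity. Planar polygons of this kind were used for heavy-ball cycles by Goujaud, Taylor and Dieuleveut [19]. Here we use two frequencies, and the two projections transfer energy between them.

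Let $T\ge5$ be an integer, $\psi=2\pi/T$, and $S=\operatorname{diag}(e^{i\psi},e^{2i\psi})$. For $c\in\mathbb C^2$, put
$$\Pi(c)=\operatorname{conv}\{S^lc:0\le l<T\}.$$
We write $P_{\Pi(c)}$ for the projection onto this polytope.

**Lemma 5.2.** (i) *If $|k_1|+|k_2|\le1/2$, then $(k_1c_1,k_2c_2)\in\Pi(c)$.*

(ii) *Let $c'\in\mathbb C^2$ and $N_j=(c'_j-c_j)\bar c_j$. If*
$$\operatorname{Im}N_1+2\operatorname{Im}N_2=0,\qquad\operatorname{Re}N_1\ge|\operatorname{Im}N_1|,\qquad\operatorname{Re}N_2\ge0,\tag{5.4}$$
*then $P_{\Pi(c)}(c')=c$.*

*Proof.* (i) Give $S^lc$ the weight
$$\frac1T\Big(1+2\operatorname{Re}(k_1e^{-il\psi})+2\operatorname{Re}(k_2e^{-2il\psi})\Big).$$
The weights are nonnegative. Since $T\ge5$, they sum to one and have the required barycenter.

(ii) With $s=l\psi$, the first condition in (5.4) gives
$$\langle c'-c,S^lc-c\rangle=-(1-\cos s)\big(\operatorname{Re}N_1-\operatorname{Im}N_1\sin s\big)-(1-\cos2s)\operatorname{Re}N_2.$$
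This is nonpositive by the other two conditions. □

**Theorem 5.1.** *There is an absolute constant $\Gamma$ with the following property. Let $\lambda,L>0$, $\theta\in[0,1)$ and $\alpha\in(0,1]$ satisfy*
$$\alpha\ge\Gamma\,\frac{(1-\theta)^2}{(1+\lambda L)^2}.$$
*Then there are a bilinear game in dimension at most eight, with $g=0$, $\|K\|\le L$ and a unique solution, and admissible starting points for which Algorithm 1 does not converge.*

*Proof.* The statement depends on $\lambda$ and $L$ only through $\tau$. Suppose that it is false. Then there is a sequence of triples $(\alpha,\theta,\tau)$ admitting no such example, with $\alpha(1+\tau)^2/(1-\theta)^2\to\infty$. All limits below are taken along this sequence.

By Lemma 5.1(i), $\alpha\le3(1-\theta)^2$ and $\alpha\tau^2<4$. It follows that $\tau\to\infty$, $\tau\sqrt\alpha/(1-\theta)\to\infty$ and $\theta\to1$. Take
$$T=\Big\lceil2\pi\big((1-\theta)\tau\sqrt\alpha\big)^{-1/2}\Big\rceil,\qquad\psi=2\pi/T.$$
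Then
$$\psi\to0,\qquad\frac{1-\theta}{\psi}\to0,\qquad\frac{\psi^2}{\alpha\tau^2}\to0.\tag{5.5}$$
We construct an orbit of period $T$ for all sufficiently late triples, which is a contradiction.

*Step 1: the data.* For $j=1,2$, define
$$E_j=\frac{(1-e^{ij\psi})(1-\theta e^{-ij\psi})}{\alpha(1+\theta-\theta e^{-ij\psi})},\qquad D_j=1+\frac1{\tau^2-E_j}.$$
By (5.5) and $\alpha\le3(1-\theta)^2$,
$$E_j=(1+o(1))\frac{j^2\psi^2}{\alpha},\qquad|E_j|\to\infty,\qquad\frac{E_j}{\tau^2}\to0,\qquad D_j\to1.\tag{5.6}$$
Let $\chi\in[-\frac12,\frac12]$ be a parameter to be chosen. With all operations on $\mathbb C^2$ taken coordinatewise, put
$$\xi=(\sqrt2,1),\qquad k=\tfrac14(1+i\chi,\,1-i\chi),\qquad u=\frac{\xi}{\tau D},\qquad v=\frac{\tau u}{\tau^2-E},$$
$$y'=u-\tau v,\qquad y''=k\xi,\qquad z'=(1-E)u,\qquad z''=(1-E)v.$$
These definitions give
$$v+\tau u=\xi,\qquad v+\tau y'=z''.\tag{5.7}$$
Let
$$H=\mathbb C^2\times\mathbb C^2,\qquad C=\Pi(z')\times\Pi(y''),\qquad K(x',x'')=L(x'',-x'),\qquad g=0.$$
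By Lemma 5.2(i), $0$ is an interior point of $C$. A solution $p$ satisfies $\langle Kp,y\rangle\ge0$ for all $y\in C$, so the only solution is $p=0$.

*Step 2: the projections.* Put $w=(u,v)$, $y=(y',y'')$ and $z=(z',z'')$. We claim that, for a suitable $\chi$,
$$y=P_C(w-\lambda Kw),\qquad z=P_C(w-\lambda Ky).\tag{5.8}$$
By (5.7), this amounts to four assertions:
$$y'\in\Pi(z'),\qquad z''\in\Pi(y''),\qquad P_{\Pi(y'')}(\xi)=y'',\qquad P_{\Pi(z')}(u-\tau y'')=z'.$$

For the first two, note that
$$y'=\frac{-E}{(\tau^2-E)(1-E)}\,z',\qquad z''=\frac{1-E}{kD(\tau^2-E)}\,y''.$$
The factors tend to zero uniformly in $\chi$, so Lemma 5.2(i) applies.

For the third assertion, the numbers in Lemma 5.2(ii) are $N_j=(\bar k_j-|k_j|^2)\xi_j^2$. Thus
$$\operatorname{Im}N_1=-\frac\chi2,\qquad\operatorname{Im}N_2=\frac\chi4,\qquad\operatorname{Re}N_1=2\operatorname{Re}N_2\ge\frac{11}{32}.$$
Hence (5.4) holds for every $\chi\in[-\frac12,\frac12]$.

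For the fourth assertion, $u-\tau y''-z'=(E-\tau^2kD)u$, so
$$N_j=\Big(k_jD_j-\frac{E_j}{\tau^2}\Big)\,\overline{(E_j-1)}\,\frac{\xi_j^2}{|D_j|^2}.$$
By (5.6), uniformly in $\chi$,
$$\frac{\alpha}{\psi^2}N_1\to\frac{1+i\chi}{2},\qquad\frac{\alpha}{\psi^2}N_2\to1-i\chi.$$
The two inequalities in (5.4) therefore hold eventually for all $\chi$. Moreover,
$$\frac{\alpha}{\psi^2}\big(\operatorname{Im}N_1+2\operatorname{Im}N_2\big)\to-\frac{3\chi}2.$$
The left side is continuous in $\chi$ and eventually has opposite signs at $\chi=\pm\frac12$. Choose $\chi$ to be a zero. This proves (5.8).

*Step 3: the orbit.* Let $S$ act on both factors of $H$. It is an isometry that preserves $C$ and commutes with $K$. Define
$$x=\big((1+\theta)I-\theta S^{-1}\big)^{-1}w,\qquad x_n=S^nx.$$
Then $w_n=S^nw$, and (5.8) gives $y_n=S^ny$ and $z_n=S^nz$. By (5.2) and the definition of $E_j$,
$$(1-\alpha)w+\alpha z=(1-\alpha E)w=Sx.$$
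Hence $\{x_n\}$ is a nonconstant periodic orbit of Algorithm 1.

It remains to check (D2). By symmetry, it suffices to show that $x$ and $q=x+r(x-S^{-1}x)$ belong to $C$. We have
$$u=\frac{z'}{1-E},\qquad v=\frac{y''}{kD(\tau^2-E)},$$
and both factors are $O(\alpha/\psi^2)$. Passing from $w$ to $x$ or $q$ multiplies each coordinate by $O(\psi/(1-\theta))$. The resulting factors are
$$O\Big(\frac{\alpha}{\psi(1-\theta)}\Big)=O\Big(\frac{1-\theta}{\psi}\Big)\to0.$$
Lemma 5.2(i) now gives $x,q\in C$. □

**Remark 5.1.** For $\lambda\sigma\le1/2$, Theorems 3.1 and 5.1 locate the largest relaxation parameter in $(0,1]$ that is safe for the whole class between
$$\frac1{16}\cdot\frac{(1-\theta)^2}{(1+\lambda L)^2}\qquad\text{and}\qquad\Gamma\cdot\frac{(1-\theta)^2}{(1+\lambda L)^2}.$$
For large $\tau$, the choice $\theta=1-1/\tau$, $\alpha=1/(8\tau^2)$ converges on every unconstrained game of Lemma 5.1(ii). By the construction above, it cycles on a product of two four-dimensional polytopes.

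Our last example shows that Theorem 3.1 is false without (C4), even when $\sigma=0$.

**Example 5.2.** Let $C$ be the closed unit disc in $\mathbb C$. Put
$$\phi(u)=\operatorname{Im}u+\frac{10(\operatorname{Im}u)^2}{11+\operatorname{Re}u},\qquad f(x,u)=|x|\,\phi(\bar xu/|x|),\qquad f(0,u)=0.$$

*The assumptions.* The function $\phi$ is smooth and convex near $C$, which gives (C3). On $C$, it has the sign of $\operatorname{Im}u$. Hence $f(x,u)$ has the sign of $\operatorname{Im}(\bar xu)$, so (C1) holds and $0$ is the only solution. Since $f(x,u)\ge\operatorname{Im}(\bar xu)$, we have $\sigma=0$. The gradient $\nabla_uf(x,u)$ is smooth for $x\ne0$ and positively homogeneous of degree one in $x$. It is therefore Lipschitz in $x$, uniformly in $u\in C$, and (C2) holds.

*An outward drift.* A minimizer of $\phi$ on $C$ has negative imaginary part $-s$. For fixed $s>0$, $\phi$ is strictly decreasing in $\operatorname{Re}u$, so the minimizer lies on the right half of the unit circle. Also $s\le3/5$, because $\partial\phi/\partial s>0$ for $s>3/5$. The product of any two minimizers thus has real part at least $7/25$.

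If $x,w\in C$, $|x|\ge1/10$ and $y=\operatorname{prox}_{\lambda f(x,\cdot)}(w)$, then
$$\phi(\bar xy/|x|)\le\min_C\phi+20/\lambda.$$
By compactness, $\bar xy/|x|$ approaches the set of minimizers uniformly as $\lambda\to\infty$. Apply this to both proximal steps. We may then fix $\lambda$ so large that $\langle w_n,z_n\rangle\ge|w_n|/4$ whenever $w_n\in C$ and $|w_n|\ge1/10$. Consequently,
$$\langle w_n,e_n\rangle\ge\frac1{200}\qquad\text{if}\quad\frac1{10}\le|w_n|\le\frac15.\tag{5.9}$$

*Failure of convergence.* Take $x_0=x_1=1$, any $\{\theta_n\}$ satisfying (D1), and any $0<\alpha_n\le(1-\theta)^2/1000$. Lemma 3.1 applies. Since $\rho_1=0$, $|e_n|\le2$ and $\rho_{n+1}\le\theta\omega_n$, induction gives $\omega_n\le1/500$.

We claim that $|m_n|\ge1/8$ for all $n$. If $|m_n|\ge3/20$, then $|m_{n+1}|\ge3/20-1/500>1/8$. If $1/8\le|m_n|<3/20$, then (5.9) applies and
$$\langle m_n,e_n\rangle\ge\frac1{200}-\frac2{500}>0,$$
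so $|m_{n+1}|\ge|m_n|$. This proves the claim. Hence $|x_n|\ge1/10$ for all $n$, however small the relaxation parameters are.

## 6. CONCLUSIONS

For pseudomonotone concave–convex bifunctions satisfying (C2), with admissible starting points and sufficient relaxation, the exact stepsize limit of the algorithm of [5] is $1/\sigma$ rather than $1/L$. For $\lambda\sigma\le1/2$, the relaxation that this requires has exact order $(1-\theta)^2/(1+\lambda L)^2$. For bilinear games without inertia, the exact range in $(0,1]$ is $\alpha<2/(1+\lambda^2L^2)$. We have not determined the best constant in the inertial case, or whether the factor $1-\lambda\sigma$ in (D3) is needed. Example 5.2 also leaves open whether monotonicity can replace (C4).
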